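# An ETH-Tight Exponent for Verifying Distributed Fault Diagnosability with Transmission Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how fast one can verify $K^T$-codiagnosability, the distributed diagnosability condition of Wang, Baldi, Yu and Yin. We extend their two-agent condition to a fixed network of $N$ agents. The agents' observable event sets may overlap, and the deadline $K$ and the transmission efficiency $T$ are part of the input. For every connected network with unit link weights and diameter $D$, the best exponent of the system size $n$ in the verification time is $\Theta(N^2D)$. The upper bound is unconditional, and the lower bound assumes the Exponential Time Hypothesis (ETH). Without communication, the exponent is at most $N+1$. Under the Strong Exponential Time Hypothesis (SETH), the exponent is at least $N(N+1)$ on every network with positive link weights. In particular, SETH rules out time $O(n^{6-\varepsilon})$ for the original two-agent condition, whose centralized and decentralized counterparts take quadratic and cubic time.

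## I. Introduction

A partially-observed discrete event system (DES) is diagnosable if its faults can be inferred from the observed events within a bounded number of steps [1]. For one observer, this is verified on a product of two copies of the system [2]. For $N$ agents that do not communicate, $N+1$ copies suffice [3], and the problem is PSPACE-complete when $N$ is part of the input [4]. For a system of size $n$ and fixed $N$, the two architectures can thus be verified in time $O(n^2)$ and $O(n^{N+1})$.

Bounded delays have been studied both between agents [5] and between the system and the agents [6]. In the latter setting, the verifier of [6] still uses $N+1$ copies, and its cost is quadratic in the delay bound. Recently, Wang, Baldi, Yu and Yin [7] introduced $K^T$-codiagnosability for agents that exchange timestamped observations over a weighted graph. The efficiency $T$ places this condition between the centralized and the decentralized ones. Their verification method is given for two agents and is exponential in the worst case. They indicate that further agents can be treated by a longer case analysis.

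One may therefore hope to verify the distributed condition at about the cost of the decentralized one. We show that this is impossible under standard complexity hypotheses, and that the cost depends on the shape of the network.

The main difficulty is that the agents cannot count. A delay only bounds the length of a string from above, and a product of $N+1$ copies stores only $(N+1)\log n$ bits. Our contributions are as follows. We construct systems in which the diagnosis deadline turns all the delay inequalities into equations (cf. Lemma 2). Under SETH, this gives the exponent lower bound $N(N+1)$ (cf. Theorem 1). Under ETH, agents at several distinct distances yield a further factor, equal to the least number of distinct distances seen by an agent, up to a constant (cf. Theorem 2). Finally, we give an algorithm that matches this bound up to a constant factor in the exponent on every unit-weight network (cf. Theorem 3 and Corollary 1). The lower bounds use events shared by the agents, and values of $K$ and $1/T$ that grow polynomially with $n$.

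The closest earlier lower bounds concern the intersection of finite automata [8]–[10], where the exponent is linear in the number of automata. Our reductions use the hardness of Subset Sum [11] and are related to lower bounds for integer programs with few or sparsely coupled constraints [12]–[15]. In particular, splitting an equation into a chain of small equations is a known device in that literature. For the algorithm, the $V^{O(k^2)}$ construction of Parikh images in [16], for $V$ states and $k$ letters, would give the exponent $O(N^3D^2)$. We reach $O(N^2D)$ by combining the cycle decomposition of [16] with an exchange argument from [17] and a halving argument in the spirit of [18].

Section II fixes the notation, and Section III defines the problem on a network. Sections IV and V prove the lower and upper bounds. Section VI concludes.

## II. Preliminaries

A system is a finite automaton $G=(X,E,\alpha,X_0)$ with states $X$, events $E$, a possibly nondeterministic transition function $\alpha$, and initial states $X_0$. Its size $n$ is the total number of states, events and transitions. Its language $\mathcal L(G)$ is assumed to be live, that is, every string can be extended. For $E'\subseteq E$, the projection $P_{E'}$ erases the events outside $E'$.

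The fault is an unobservable event $f$. A string is *healthy* if it does not contain $f$. It is *$K$-faulty* if at least $K$ events follow its first $f$; this is the condition $\Delta(s)=K$ of [7].

We use ETH and SETH [19] only through the following results.

**Fact 1** (Sparse satisfiability [20], with the occurrence reduction of [21]). Under ETH, there is $\varepsilon_0>0$ such that satisfiability cannot be decided in time $O(2^{\varepsilon_0v})$ for CNF formulas with $v$ variables, at most three literals per clause and at most three occurrences per variable.

**Fact 2** (Subset Sum [11]). Under SETH, for every $\varepsilon>0$, no algorithm decides in time $\tau^{1-\varepsilon}2^{o(q)}$ whether some subset of $q$ given positive integers has sum $\tau$.

### A. Illustrative example

**Example 1** (System model). A machine completes jobs of two types, $\sigma_1$ and $\sigma_2$, and two agents observe every completion. It runs either in a faulty mode or in one of two healthy modes. Healthy mode $i$ is announced by an event $b_i$ that only the *other* agent observes. In that mode, a job of type $i$ needs an unobservable preparation $u$. The language is the prefix closure of

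$$f(\sigma_1+\sigma_2)^*+b_1(u\sigma_1+\sigma_2)^*+b_2(\sigma_1+u\sigma_2)^*.$$

A central observer detects the fault at the first job, because no announcement precedes it. Without communication, agent $i$ can never exclude mode $i$. $\square$

## III. Distributed Diagnosability on a Network

### A. Distributed observation

A *network* $C$ is a connected undirected graph on agents $a_1,\dots,a_N$, $N\ge2$, with positive integer link weights. Rational weights can be rescaled together with $T$. Let $|a_ia_j|$ be the weighted distance. Let $r_i$ be the number of distinct values of $|a_ia_j|$ over $j\ne i$, and put

$$r_{\min}=\min_i r_i,\qquad r_{\max}=\max_i r_i .$$

Agent $a_i$ observes the events in $E_i$, and $E_o=E_1\cup\dots\cup E_N$. As in [7], an observation of $a_j$ reaches $a_i$ within

$$d_{ij}=\lceil |a_ia_j|/T\rceil$$

steps, and timestamps restore the order of the received events.

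To describe what $a_i$ may know after $s=e_1\cdots e_{|s|}$, choose for each $j$ a *cut* $c_j\in\{0,\dots,|s|\}$ with $|s|-c_j\le d_{ij}$. It indicates how much of the record of $a_j$ has arrived; in particular, $c_i=|s|$. Keep $e_t$ if and only if $e_t\in E_j$ and $t\le c_j$ for some $j$. The resulting string is a *view*, and $O_i(s)$ is the set of all views.

**Definition 1** ($K^T$-codiagnosability). $\mathcal L(G)$ is $K^T$-codiagnosable on $C$ if, for every $K$-faulty $s\in\mathcal L(G)$, there is an agent $a_i$ such that $O_i(s)\cap O_i(s')=\emptyset$ for all healthy $s'\in\mathcal L(G)$.

A *violation* is therefore a tuple $(s_0,s_1,\dots,s_N)$ of strings of $\mathcal L(G)$ in which $s_0$ is $K$-faulty and, for each $i\ge1$, $s_i$ is healthy and $O_i(s_0)\cap O_i(s_i)\neq\emptyset$.

For two agents, [7, Definition 3] is phrased differently. Put $E^-=E_o\setminus E_i$. Let $\zeta(s)$ be the set of prefixes of $s$ that have the same $E^-$-projection as some prefix of length at least $|s|-d_{12}$. In [7], agent $a_i$ confuses $s$ and $s'$ when

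$$P_{E_i}(s)=P_{E_i}(s')\quad\text{and}\quad P_{E_o}(\zeta(s))\cap P_{E_o}(\zeta(s'))\ne\emptyset. \tag{1}$$

**Lemma 1.** For $N=2$, condition (1) holds if and only if $O_i(s)\cap O_i(s')\ne\emptyset$. Hence Definition 1 coincides with that of [7].

*Proof.* For $s=tv$, put $o(t)=P_{E_o}(t)P_{E_i}(v)$, and define $o(t')$ likewise for $s'=t'v'$. Moving the split across an event outside $E^-$ does not change $o(t)$. Hence $O_i(s)=\{o(t):t\in\zeta(s)\}$.

($\Rightarrow$) Let $t\in\zeta(s)$ and $t'\in\zeta(s')$ have the same $E_o$-projection. Then they have the same $E_i$-projection, and by (1) so do $v$ and $v'$. Thus $o(t)=o(t')$.

($\Leftarrow$) Let $o(t)=o(t')$ with $t\in\zeta(s)$ and $t'\in\zeta(s')$. Projecting onto $E_i$ gives the first part of (1). Shorten $t$ and $t'$ until each is empty or ends in $E^-$. They remain in $\zeta(s)$ and $\zeta(s')$. Both $E_o$-projections now equal the common view up to its last $E^-$-event, or are empty if it has none. $\blacksquare$

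**Example 2** (Deadlines force exact counts). In Example 1, let $K=2t$ and $d_{12}=3t+1$, where $t\ge1$. A faulty string with $x_i$ jobs of type $i$ belongs to a violation if and only if

$$x_1+x_2\ge2t,\qquad 2x_1+x_2\le3t,\qquad x_1+2x_2\le3t .$$

The last two inequalities say that $b_1$ and $b_2$ can still be in transit. The only solution is $x_1=x_2=t$. The verifier must thus test two exact counts, although neither is stored in the state of the system. $\square$

### B. Verification exponent

The network is fixed. An instance consists of $G$, the sets $E_i$, an integer $K\ge0$ and a rational $T>0$. Let $L$ be the bit length of $K$ and $T$. For $1\le\gamma\le\infty$, an instance is *$\gamma$-bounded* if $K\le n^\gamma$ and $1/T\le n^\gamma$. The value $\gamma=\infty$ imposes no restriction.

**Definition 2** (Verification exponent). $\chi(C,\gamma)$ is the infimum of all $\rho\ge1$ such that some deterministic algorithm decides $K^T$-codiagnosability of the $\gamma$-bounded instances on $C$ in time $O(n^\rho L^{O(1)})$.

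Constant factors in sizes and running times may depend on $C$. A constant called *absolute* depends on neither $C$ nor $\gamma$.

**Remark 1** (Centralized and decentralized exponents). For $K$-diagnosability and $K$-codiagnosability, the corresponding exponents are at most $2$ and $N+1$, however large $K$ is. One computes the largest possible number of steps after a fault in the usual product. This takes linear time once the strongly connected components are known.

## IV. Lower Bounds on Verification

### A. Scripts

We first generalize Example 2. Split the agents into two families $\mathcal A_1$ and $\mathcal A_2$, and consider the letters

$$\circ,\quad \dashv,\quad \pi_1,\ \pi_2,\quad \#_1,\ \#_2,\ \#,\quad +_i,\ -_i\quad(1\le i\le N).$$

Each agent $a_i\in\mathcal A_\phi$ assigns the weights

$$\omega_i(+_i)=\omega_i(\pi_\phi)=4,\qquad \omega_i(-_i)=2,$$

and weight $3$ to every other letter. Weights add along words. The *markers* of $a_i\in\mathcal A_\phi$ are $\#_\phi$ and $\#$. Cutting a word after each such marker gives its *$i$-blocks*.

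A *script* is a directed graph with a start node, a final node and out-degree at most two. Each edge is labelled by a power $\sigma^c$, where $c\ge0$ and $\sigma\notin\{\circ,\dashv\}$. An edge with $c=0$ is *idle*. Idle edges allow us to express wider choices and consecutive loops. A walk from the start node to the final node with labels $\sigma_1^{c_1},\dots,\sigma_t^{c_t}$ has the *trace*

$$\circ\,\sigma_1^{c_1}\circ\sigma_2^{c_2}\cdots\circ\sigma_t^{c_t}\dashv .$$

**Definition 3** (Tight word). A word is $(r,B)$-*tight* if, for every $i$, it has exactly $r$ $i$-blocks, each of $\omega_i$-weight $B$, and the last block starts at the same position for all $i$.

**Lemma 2.** Let $1\le r\le r_{\min}$ and $B,U\ge1$ be integers. From a script with $g$ edges and exponents at most $U$, one can construct an instance on $C$ with

$$n=O\big(g\,U^{1/(N+1)}\big),\qquad K=O(B),\qquad T=1/B,$$

which has a violation if and only if the script has an $(r,B)$-tight trace. The construction takes time linear in $n$, up to a factor polynomial in $\log(nB)$.

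*Proof.* We distribute the script over $N+1$ automata and then turn these into branches of $G$.

*1) The automata.* Let $m$ be the least integer with $m^{N+1}>U$. Let $\Sigma$ consist of $\dashv$, two copies $\circ_1,\circ_2$ of $\circ$, and copies $(\sigma,j)$, $0\le j\le N$, of each remaining letter $\sigma$. Copies inherit weights and marker status.

For $0\le i\le N$, the partial deterministic automaton $A_i$ stores a node of the script, a letter and a digit in $\{0,\dots,m-1\}$. It begins at the start node with digit $0$. Its transitions are as follows.

- The letter $\circ_t$ requires digit $0$. The automaton follows the $t$-th outgoing edge, labelled $\sigma^c$, and stores $\sigma$ and the $i$-th base-$m$ digit of $c$.
- The letter $(\sigma,j)$ requires that $\sigma$ be stored. If $i<j$, the digit must be $0$ and becomes $m-1$. If $i=j$, it must be positive and decreases by one. If $i>j$, it is unchanged.
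- The letter $\dashv$ requires the final node and digit $0$. It leads to a state without transitions.

When all the automata read the same word, their digits form a base-$m$ counter. While the counter is positive, the only letter they can all read is $(\sigma,j)$ with $j$ the lowest nonzero position, and this letter subtracts one. At zero, they can jointly read only $\circ_1$, $\circ_2$ or $\dashv$. After identifying copies, the words that end with $\dashv$ and are read by all $A_i$ are therefore exactly the traces. Each $A_i$ has $O(gm)$ states.

*2) The events.* Let $\delta_{i,1}>\dots>\delta_{i,r}$ be the $r$ smallest distinct distances from $a_i$ to other agents. Put $\delta_{i,r+1}=0$ and $\nu_{i,p}=\delta_{i,p}-\delta_{i,p+1}$. Let $\delta^*$ be the largest distance in $C$.

All agents observe $\Sigma$ and two further events $\bot_F,\bot_H$. The events $f$ and $u$ are unobservable. For $1\le p\le r$, an *announcement* $b_{i,p}$ is observed exactly by the agents at distance at least $\delta_{i,p}$ from $a_i$. Since $T=1/B$, we have the following property.

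> (H) An occurrence of $b_{i,p}$ can be absent from a view of $a_i$ only if the suffix starting with it has length at most $B\delta_{i,p}$. The view with the smallest cuts omits all occurrences that satisfy this bound.

For $w\in\Sigma^*$, let $w_{i,p}$ be its $p$-th $i$-block, taken to be empty if it does not exist. Put

$$S_{i,p}(w)=\sum_{p'=p}^{r}\nu_{i,p'}\,\omega_i(w_{i,p'}).$$

Taking consecutive differences shows that, for each $i$,

$$\big[\forall p:\ S_{i,p}(w)=B\delta_{i,p}\big]\iff\big[\forall p:\ \omega_i(w_{i,p})=B\big]. \tag{2}$$

*3) The healthy branches.* Branch $i\ge1$ runs $A_i$, counts $i$-blocks and never opens block $r+1$. It executes a letter $\sigma$ of block $p$ as

$$u^{\nu_{i,p}\omega_i(\sigma)-1}\,\sigma .$$

If $\sigma$ opens the block, the first $u$ is replaced by $b_{i,p}$. This is possible because all weights are at least $2$. The letters available at a state share one chain of preparatory events, so the branch is deterministic.

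Suppose that a string of this branch has $\Sigma$-projection $w$ with $w_{i,p}$ nonempty. Then it contains $b_{i,p}$, and the suffix starting there has length at least $S_{i,p}(w)$. Equality holds if the string ends in $\Sigma$.

*4) The faulty branch.* Put $\theta_p=1$ for $p<r$ and $\theta_r=4r(\delta^*)^2$. This branch executes $f$ and then runs $A_0$. For each $i$, it stores the index $p_i$ of the $i$-block to which the next letter belongs. It reads that letter only if all $p_i<r$ or all $p_i=r$.

A letter $\sigma$ is executed as $\sigma$ followed by enough events $u$ to take

$$\sum_{i=1}^N(\theta_1+\dots+\theta_{p_i})\,\nu_{i,p_i}\,\omega_i(\sigma)$$

steps in total, plus one more if $\sigma={\dashv}$. Executing a word $w$ in full therefore takes

$$F(w)=[w\text{ ends with }\dashv]+\sum_{i,p}\theta_pS_{i,p}(w)$$

steps after $f$, where the bracket is $1$ or $0$. Set

$$K=1+B\sum_{i,p}\theta_p\delta_{i,p}.$$

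The branches leave a common initial state through the distinct events $f,b_{1,1},\dots,b_{N,1}$. Every dead end receives a self-loop, labelled $\bot_F$ in the faulty branch and $\bot_H$ elsewhere. For fixed $C$, all added counters and chains have constant size, so the size and time bounds hold.

($\Leftarrow$) Let $w\in\Sigma^*$ represent a tight trace. Let $s_0,s_1,\dots,s_N$ be its full executions in the $N+1$ branches. By (2), $F(w)=K$, so $s_0$ is $K$-faulty. Its only view is $w$. By (2) and (H), $w\in O_i(s_i)$ for every $i$. This is a violation.

($\Rightarrow$) Let $(s_0,\dots,s_N)$ be a violation, and put $w=P_\Sigma(s_0)$. Locally observed events occur in every view. Hence none of these strings contains $\bot_F$ or $\bot_H$, and all have $\Sigma$-projection $w$. Moreover, $w$ is nonempty, $F(w)\ge K$, and $w\in O_i(s_i)$ for every $i\ge1$.

We first show that $w$ reaches block $r$. The string $s_1$ begins with an announcement, which some agent observes and which is absent from the view $w$. Thus $|w|\le|s_1|\le B\delta^*$. If $w$ did not reach block $r$, we would have

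$$F(w)\le1+4N(r-1)\delta^*|w|<1+NB\theta_r\le K,$$

a contradiction. By the rule of the faulty branch, $w$ enters block $r$ at the same position for all agents.

It follows that a string of branch $j\ge1$ with projection $w$ contains $b_{j,r}$. Every agent other than $a_j$ observes this event locally, so $s_i$ must lie in branch $i$. Hence $A_i$ reads $w$, and (H) gives $S_{i,p}(w)\le B\delta_{i,p}$ for all $i$ and $p$.

Since all $\theta_p$ are positive, $F(w)\ge K$ now forces equality in each of these inequalities. It also forces $w$ to end with $\dashv$. By (2), $w$ represents a tight trace. $\blacksquare$

**Remark 2** (The hard instances). These systems are deterministic and have no unobservable cycles. Their event sets depend only on $C$ and $r$. A central observer diagnoses their faults in one step.

Replacing a self-loop by a cycle with the same label enlarges a system without changing its language. Any of these instances can therefore be made $\gamma$-bounded, with size

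$$O\big(n+B^{1/\gamma}\big). \tag{3}$$

### B. One equation per agent

**Theorem 1.** Under SETH, every network $C$ with $N$ agents satisfies

$$\chi(C,\gamma)\ge N\min\{\gamma,\,N+1\}\qquad(1\le\gamma\le\infty).$$

In particular, for two agents, SETH rules out time $O(n^{6-\varepsilon})$ for every $\varepsilon>0$, even when $K,1/T\le n^3$.

*Proof.* Take a Subset Sum instance with numbers $v_1,\dots,v_q\le\tau$ and target $\tau$. Let $M$ be the least integer with $M^N>\tau$, and write $v_l=\sum_{i=1}^Nv_{l,i}M^{i-1}$ in base $M$. A subset has sum $\tau$ if and only if its vector of digit sums belongs to

$$Y=\Big\{y\in\{0,\dots,qM\}^N:\ \sum_iy_iM^{i-1}=\tau\Big\}.$$

The entries $y_1,\dots,y_{i-1}$ determine $y_i$ modulo $M$. Thus $|Y|\le(q+1)^N$, and $Y$ can be listed in polynomial time.

For each $y\in Y$, we build a script. For each $l$ in turn, it offers two paths of $N$ edges. One is idle, and the other has the labels $+_i^{\,v_{l,i}}$, $i=1,\dots,N$. The script ends with a path labelled $+_i^{\,qM-y_i}$, $i=1,\dots,N$.

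A trace with $x_j$ letters $+_j$, $j=1,\dots,N$, has $\omega_i$-weight

$$3\big(N(q+1)+1\big)+3\sum_jx_j+x_i .$$

Put $B=3(N(q+1)+1)+(3N+1)qM$. If all $N$ weights equal $B$, then the $x_i$ are equal to each other, and hence to $qM$. The converse is immediate. A trace is therefore $(1,B)$-tight exactly when the selected subset has digit sums $y$.

Apply Lemma 2 with $r=1$, $g=O(q)$ and $U=qM$. We obtain polynomially many instances with

$$n\le q^{O(1)}\tau^{1/(N(N+1))},\qquad B\le q^{O(1)}\tau^{1/N}, \tag{4}$$

one of which has a violation if and only if the Subset Sum instance is solvable. By (3), they can be made $\gamma$-bounded with size $q^{O(1)}\tau^{1/(N\min\{\gamma,N+1\})}$. A smaller exponent than the one claimed would solve Subset Sum in time $q^{O(1)}\tau^{1-\varepsilon}$ for some $\varepsilon>0$, contradicting Fact 2. $\blacksquare$

### C. One equation per agent and distance

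Lemma 2 provides up to $Nr_{\min}$ equations. However, each letter lies in only one block per agent, so it contributes to only $N$ of them. To use all the equations, information must be carried from block to block. We do this by staggering the blocks of the two families.

**Theorem 2.** Under ETH, there is an absolute constant $c_1>0$ such that every network $C$ with $N$ agents satisfies

$$\chi(C,\gamma)\ge c_1N\min\{\gamma,\,Nr_{\min}\}\qquad(1\le\gamma\le\infty).$$

*Proof.* Let $\Phi$ be a formula as in Fact 1. We construct polynomially many instances, one of which has a violation if and only if $\Phi$ is satisfiable, with

$$n\le v^{O(1)}\,2^{cv/(N^2r_{\min})},\qquad B\le v^{O(1)}\,2^{cv/N} \tag{5}$$

for an absolute constant $c$. By (3), they can be made $\gamma$-bounded with size $v^{O(1)}2^{cv/(N\min\{\gamma,Nr_{\min}\})}$. Fact 1 then gives the theorem with $c_1=\varepsilon_0/c$.

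If $r_{\min}\le3$, use the textbook reduction to Subset Sum [22, Sec. 34.5.5]. It produces $O(v)$ numbers and a target $2^{O(v)}$, so (4) implies (5). From now on, let $r_{\min}\ge4$ and put

$$R=\lfloor r_{\min}/4\rfloor,\qquad \mu=\lfloor N/(4R)\rfloor .$$

Since $r_{\min}<N$, we have

$$R\ge r_{\min}/8,\qquad R+1\le r_{\min},\qquad \mu\ge N/(8R).$$

*1) Layers and tracks.* Distribute the variables cyclically over *layers* $1,\dots,R$. The type of a clause is the list of the layers of its variables. Distribute the clauses of each type cyclically over the same layers.

An occurrence $o$ of a variable in a clause now has a variable layer $t_o$ and a clause layer $t'_o$. At most $3\lceil v/R\rceil$ occurrences have a given variable layer. Each clause layer receives a $1/R$ fraction of each type, up to rounding, and there are at most $(R+1)^3$ types. Hence each unordered pair $\{t,t'\}$ arises from at most $6v/R^2+O(1)$ occurrences.

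For each $k\in\{2,\dots,2R\}$, create $\mu$ *tracks* $h$ with label $k_h=k$. Spread the occurrences with layers $\{t,t'\}$ evenly over the tracks with label $t+t'$. Give distinct positions $\mathrm{pos}(o)\in\{0,\dots,\kappa-1\}$ to occurrences that have the same track and the same unordered pair of layers. This is possible with

$$\kappa\le\frac{6v}{\mu R^2}+O(1)\le\frac{48v}{NR}+O(1). \tag{6}$$

*2) One equation per track.* Choose a value for every variable, and let $\xi_o\in\{0,1\}$ be the value of the variable of $o$. Independently, let every clause choose values $\eta_o\in\{0,1\}$ for its occurrences that satisfy it. Then $\Phi$ is satisfiable if and only if these choices can be made with $\xi=\eta$.

For a track $h$ and a layer $t$, put $W_{h,t}=2^{\kappa|2t-k_h|}$ and

$$y_{h,t}=\sum_{o\in h,\ t_o=t}2^{\mathrm{pos}(o)}\xi_o-\sum_{o\in h,\ t'_o=t}2^{\mathrm{pos}(o)}\eta_o .$$

For $o\in h$, we have $|2t_o-k_h|=|2t'_o-k_h|=|t_o-t'_o|$. Consequently,

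$$\sum_{t=1}^RW_{h,t}\,y_{h,t}=\sum_{o\in h}2^{\kappa|t_o-t'_o|+\mathrm{pos}(o)}(\xi_o-\eta_o). \tag{7}$$

The exponents on the right are distinct, because a sum and an absolute difference determine an unordered pair. Thus (7) vanishes if and only if $\xi_o=\eta_o$ for all $o\in h$.

*3) Small coefficients.* Fix a track and omit its index. For $1\le t<R$, put

$$\hat W_t=\max\{W_t,W_{t+1}\},\qquad\beta_t=\hat W_t/W_t,\qquad\beta'_t=\hat W_t/W_{t+1}.$$

Then $\beta_t,\beta'_t\in\{1,4^\kappa\}$. We claim that (7) vanishes if and only if there are integers $z_1,\dots,z_{R-1}$ with

$$y_t+\beta'_{t-1}z_{t-1}-\beta_tz_t=0\qquad(1\le t\le R), \tag{8}$$

where the terms containing $z_0$ and $z_R$ are omitted.

Multiplying (8) by $W_t$ and summing over $t$ shows that (7) vanishes. Conversely, if (7) vanishes, then (8) is solved by

$$z_t=\frac1{\hat W_t}\sum_{t'\le t}W_{t'}y_{t'}=-\frac1{\hat W_t}\sum_{t'>t}W_{t'}y_{t'} .$$

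The $W_t$ are powers of two whose exponents are convex in $t$. If $W_t\ge W_{t+1}$, then $\hat W_t$ divides every term of the first sum. Otherwise, it divides every term of the second. Hence $z_t$ is an integer, which proves the claim. Since $|y_t|<2^\kappa$, we also have $|z_t|\le J$, where $J=R\,2^{(2R+1)\kappa}$.

*4) The script.* Assign to each track a *main* agent $h\in\mathcal A_1$ and a *relay* agent $h'\in\mathcal A_2$. Reserve one more agent in each family as a *reference*. This uses $2(2R-1)\mu+2\le N$ agents, and the others join either family. The script is the concatenation

$$\mathsf X_1\,\#_2\,\mathsf Z_1\,\#_1\,\mathsf Z'_1\ \ \mathsf X_2\,\#_2\,\mathsf Z_2\,\#_1\,\mathsf Z'_2\ \cdots\ \mathsf X_R\ \#\ \mathsf X_{R+1}$$

of marker edges and the following parts.

- Each $\mathsf X_t$ starts with three consecutive *padding* self-loops: one labelled $\pi_1$, one labelled $\pi_2$ and one idle. The part $\mathsf X_{R+1}$ contains nothing else.
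- For $t\le R$, $\mathsf X_t$ then makes the choices of step 2, one variable or clause of layer $t$ at a time. A variable emits $(+_h)^{2^{\mathrm{pos}(o)}\xi_o}$ for each of its occurrences $o$, where $h$ is the track of $o$. A clause likewise emits $(-_h)^{2^{\mathrm{pos}(o)}\eta_o}$.
- For each track, $\mathsf Z_t$ has two consecutive loops, labelled $(-_h)^{\beta_t}(+_{h'})$ and $(+_h)^{\beta_t}(-_{h'})$.
- For each track, $\mathsf Z'_t$ has two consecutive loops, labelled $(+_h)^{\beta'_t}(-_{h'})$ and $(-_h)^{\beta'_t}(+_{h'})$.

The script has $g=O(v)$ edges and exponents at most $U=4^\kappa$. Every trace has $R+1$ blocks for each agent, and the last block is common to all. The part $\mathsf X_t$ lies in block $t$ of both families.

Call the number of letters $+_i$ minus the number of letters $-_i$ in an $i$-block the *balance* of $a_i$ in that block. For a given track, let $z_t$ be the number of traversals of its first loop in $\mathsf Z_t$ minus that of its second loop. Define $z'_t$ in the same way from $\mathsf Z'_t$.

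For $t\le R$, block $t$ of $\mathcal A_1$ contains $\mathsf Z'_{t-1}$, $\mathsf X_t$ and $\mathsf Z_t$, while block $t$ of $\mathcal A_2$ contains $\mathsf Z_{t-1}$, $\mathsf Z'_{t-1}$ and $\mathsf X_t$, whenever these parts exist. The balances of the main and the relay agent in block $t$ are therefore

$$y_t+\beta'_{t-1}z'_{t-1}-\beta_tz_t\qquad\text{and}\qquad z_{t-1}-z'_{t-1}, \tag{9}$$

with nonexistent terms omitted. All other balances are zero.

*5) Correctness.* Put $\Lambda=g(U+1)J+1$ and $B=39\Lambda$. We show that the script has an $(R+1,B)$-tight trace if and only if $\Phi$ is satisfiable.

($\Rightarrow$) The balance of an agent in a block equals its weight for that block minus the weight for the reference agent of its family. In a tight trace, all balances therefore vanish. Then (9) gives (8) on every track, so $\xi=\eta$.

($\Leftarrow$) Make choices with $\xi=\eta$. Realize the solution of (8), with $z'_t=z_t$, by using only one loop of each pair. Skip all padding loops. No edge is used more than $J$ times, so the trace has at most $\Lambda$ letters. All balances vanish, so a block with $\ell$ letters has weight $3\ell$ for every agent of its family.

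Fix $t\le R+1$, and let $\ell_\phi\le\Lambda$ be the length of block $t$ of $\mathcal A_\phi$. In $\mathsf X_t$, traverse the loop $\pi_\phi$ exactly $x_\phi=3(\Lambda-\ell_\phi)$ times. Traverse the idle loop $12\Lambda-2x_1-2x_2\ge0$ times. Counting the letters $\circ$, this adds $12\Lambda$ letters. For each agent of $\mathcal A_\phi$, block $t$ now weighs

$$3\ell_\phi+36\Lambda+x_\phi=B .$$

Doing this for every $t$ gives a tight trace.

Finally, Lemma 2 and (6) give

$$n=O\big(v\,2^{2\kappa/N}\big)=O\big(v\,2^{768v/(N^2r_{\min})}\big),\qquad B=O\big(v\,2^{(2R+3)\kappa}\big)=O\big(v\,2^{240v/N}\big).$$

This proves (5). $\blacksquare$

**Example 3** (Carrying a value across a block). For $R=3$ and a track with label $4$, the equations (8) read

$$y_1-z_1=0,\qquad y_2+4^\kappa(z_1-z_2)=0,\qquad y_3+z_2=0 .$$

Since $|y_2|<4^\kappa$, the middle equation forces both $y_2=0$ and $z_1=z_2$. It checks the occurrences inside layer 2 while passing the value $y_1$ on to layer 3. $\square$

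## V. Verification with a Matching Exponent

### A. Walks of prescribed weight

**Lemma 3.** Consider a directed multigraph with $V>3k$ nodes and edge weights in $\{0,1\}^k$, where parallel edges have distinct weights. Given $b\in\mathbb N^k$, one can decide whether some walk between two given nodes has total weight $b$ in time $V^{O(k)}$ times a polynomial in the bit length of $b$. The constant in the exponent is absolute.

*Proof.* Throughout, a *combination* has nonnegative integer coefficients.

*1) Sparse combinations.* Let $z$ be a combination of a set $S\subseteq\{0,\dots,V\}^k\setminus\{0\}$, and let $\lambda$ be its lexicographically least coefficient vector. The sums $\sum_{c\in S}\mu_cc$, over integer vectors $0\le\mu\le\lambda$, are pairwise distinct. Indeed, if $\mu\neq\mu'$ gave the same sum, then $\lambda\pm(\mu-\mu')$ would both be coefficient vectors for $z$, and one of them would precede $\lambda$.

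If $3k$ coefficients were at least $V$, there would be $(V+1)^{3k}$ distinct sums with entries at most $3kV^2<V^3$, which is impossible. If $V^2$ coefficients were nonzero, there would be $2^{V^2}$ distinct sums with entries at most $V^3$. This is also impossible, because $(V^3+1)^k\le2^{3Vk}<2^{V^2}$. Thus fewer than $V^2$ coefficients are nonzero, and fewer than $3k$ are at least $V$.

*2) Recognizing combinations.* Compute the set $Y$ of combinations of $S$ in $\{0,\dots,V^3\}^k$ by graph search. For $\lambda$ as above, the vectors $z_j=\sum_c\lfloor\lambda_c/2^j\rfloor c$ satisfy

$$z_0=z,\qquad z_j-2z_{j+1}\in Y,\qquad\|z_j-z/2^j\|_\infty\le V^3,$$

and $z_j=0$ once $2^j>\|z\|_\infty$. Conversely, any integer sequence with these properties shows that $z$ is a combination of $S$. There are $V^{O(k)}$ candidates for each $z_j$. Dynamic programming over $j$ therefore decides whether $z$ is a combination within the stated time.

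*3) Walks.* Take a walk of weight $b$ and cut it at the first visit to each node. In each piece, erase simple cycles until a simple path remains. The resulting walk has length at most $V^2$ and visits the same nodes as before.

Apply step 1 to the total weight of the erased cycles, with $S$ the set of their nonzero weights. Choose one erased cycle for each $c\in S$, and reinsert it $\lambda_c$ times if $\lambda_c<V$. The walk now has length at most $2V^4$. Fewer than $3k$ of the chosen cycles have $\lambda_c\ge V$, and each meets the walk. Let $Q$ contain one node from each of these.

We have obtained a set $Q$ with $|Q|<3k$ and a vector $y\in\{0,\dots,2V^4\}^k$ such that:

- some walk between the given nodes visits all of $Q$ and has weight $y$;
- $b-y$ is a combination of $S_Q$, the set of nonzero weights in $\{0,\dots,V\}^k$ of closed walks through a node of $Q$.

Conversely, any such $Q$ and $y$ yield a walk of weight $b$, by inserting closed walks. There are $V^{O(k)}$ pairs $(Q,y)$. For each pair, we test the first condition and compute $S_Q$ by searches that record the current node, the accumulated weight and the visited part of $Q$. Step 2 tests the second condition. $\blacksquare$

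### B. Verification of $K^T$-codiagnosability

We build a graph $\mathcal V$ that generates the strings $s_0,\dots,s_N$ of a violation. For $i\ne j$, let $c_{ij}$ and $c'_{ij}$ be the cuts for the record of $a_j$ in the views that $a_i$ has of $s_0$ and $s_i$, respectively.

A node of $\mathcal V$ stores the states of $N+1$ copies of $G$. It also stores one bit recording whether copy $0$ has executed $f$, and one bit per cut recording whether that cut has been passed. In the initial nodes, all states lie in $X_0$ and all bits are zero.

An event of copy $0$ is *visible* to $a_i$ if it lies in $E_i$, or in some $E_j$ for which $c_{ij}$ has not been passed. Visibility in copy $i$ is defined in the same way using $c'_{ij}$. There are three kinds of edges:

1. One cut is passed.
2. One copy $i\ge1$ executes an event other than $f$ that is not visible in it.
3. Copy $0$ executes an event $e$, together with exactly those copies $i$ for which this event is visible to $a_i$. The event must also be visible in each of these copies.

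The graph has $O(n^{N+1})$ nodes and edges. Place any cut that is never passed at the end of its string. A walk from an initial node then gives a string $s_0$, healthy strings $s_i$, and cuts under which $a_i$ retains the same sequence of events from $s_0$ and $s_i$. Conversely, every such tuple arises from a walk: schedule the invisible events and the cuts of $s_i$ just before its next visible event, or at the end.

A violation exists if and only if some such walk meets two length conditions:

- **(a)** copy $0$ executes $f$ and moves at least $K$ times afterwards;
- **(b)** after each cut $c_{ij}$ or $c'_{ij}$, the corresponding copy moves at most $d_{ij}$ times.

**Theorem 3.** There is an absolute constant $c_2$ such that every network $C$ with $N$ agents satisfies

$$\chi(C,\gamma)\le\min\big\{(N+1)(\gamma+1),\ c_2N^2r_{\max}\big\}\qquad(1\le\gamma\le\infty).$$

*Proof.* For the first bound, put $H=1+\max\{K,\max_{i,j}d_{ij}\}$. Attach to each copy its number of remaining moves, truncated at $H$. This value is guessed initially and must be zero at the end. It decreases by one when the copy moves, except that the value $H$ may also stay unchanged. Conditions (a) and (b) become tests on single edges and on the final fault bit. The resulting reachability problem has size $O((nH)^{N+1})$, and $H=O(n^\gamma)$.

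For the second bound, give the edges of $\mathcal V$ weights in $\{0,1\}^k$, where

$$k=1+2\sum_ir_i\le3Nr_{\max}.$$

The first coordinate counts the moves of copy $0$ after its first fault. Each agent $a_i$ has two more coordinates for each of its $r_i$ distances $\delta$. One counts the moves of copy $0$ made after some cut $c_{ij}$ with $|a_ia_j|=\delta$ has been passed. The other does the same for copy $i$ and the cuts $c'_{ij}$. Conditions (a) and (b) ask for a walk that sets the fault bit, whose first coordinate is at least $K$ and whose other coordinates are at most the corresponding values $\lceil\delta/T\rceil$.

Add a source leading to the initial nodes and a sink reached from the nodes with the fault bit set, using edges of weight zero. At the sink, add a unit-vector loop for each coordinate except the first. For every edge with first coordinate $1$, add a parallel edge in which this coordinate is $0$. The inequalities can be met if and only if the new graph has a source-to-sink walk that meets them all with equality.

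Apply Lemma 3 with $V=O(n^{N+1})$, adding isolated nodes if $V\le3k$. The resulting exponent of $n$ is at most an absolute constant times $(N+1)k$, and hence at most $c_2N^2r_{\max}$. $\blacksquare$

**Corollary 1.** Under ETH, every network with $N$ agents, unit link weights and diameter $D$ satisfies

$$\chi(C,\gamma)=\Theta\big(N\min\{\gamma,\,ND\}\big)\qquad(1\le\gamma\le\infty),$$

with absolute implied constants. In particular, $\chi(C,\infty)=\Theta(N^2D)$.

*Proof.* With unit weights, $r_i$ is the largest distance from $a_i$ to another agent. Thus $r_{\max}=D$, and the triangle inequality gives $r_{\min}\ge D/2$. Apply Theorems 2 and 3, noting that $(N+1)(\gamma+1)\le3N\gamma$. $\blacksquare$

**Example 4** (The effect of the network). Under ETH, $\chi(C,\infty)$ has order $N^2$ for a complete graph or a star, $N^{5/2}$ for a square grid, and $N^3$ for a ring, all with unit weights. Since $r_{\max}<N$, no weighted network has an exponent of larger order than the ring. $\square$

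**Remark 3** (Dependence on the delay). Under SETH, Theorems 1 and 3 give

$$N\gamma\le\chi(C,\gamma)\le(N+1)(\gamma+1)\qquad(1\le\gamma\le N+1).$$

The ratio of these bounds tends to one as $\gamma$, and with it $N$, grows. Taking $\gamma=N+1$ also shows that any algorithm with running time $O(n^{N+1}(1+K+1/T)^b)$ must have $b\ge N-1$. Under SETH, a bound like that of [6], with a degree in the delay that does not depend on $N$, is therefore impossible for $K^T$-codiagnosability.

## VI. Conclusion

Although $K^T$-codiagnosability lies logically between centralized and decentralized diagnosability, under SETH it is harder to verify than both, already for two agents. Under ETH, its verification exponent on a unit-weight network is $\Theta(N^2D)$. The constant factor is not determined. For two agents with $K,1/T\le n^3$, the exponent is at most $12$ and, under SETH, at least $6$. Closing this gap and treating pairwise disjoint observable event sets remain open.

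## References

[1] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 40, no. 9, 1995.

[2] T.-S. Yoo and S. Lafortune, "Polynomial-time verification of diagnosability of partially observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 47, no. 9, 2002.

[3] W. Qiu and R. Kumar, "Decentralized failure diagnosis of discrete event systems," *IEEE Trans. Syst., Man, Cybern. A*, vol. 36, no. 2, 2006.

[4] F. Cassez, "The complexity of codiagnosability for discrete event and timed systems," *IEEE Trans. Autom. Control*, vol. 57, no. 7, 2012.

[5] W. Qiu and R. Kumar, "Distributed diagnosis under bounded-delay communication of immediately forwarded local observations," in *Proc. American Control Conf.*, 2005.

[6] Y. Hou, Q. Li, Y. Ji, G. Wang, and C.-Y. Weng, "A new approach for verification of delay coobservability of discrete-event systems," arXiv:2110.00265.

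[7] J. Wang, S. Baldi, W. Yu, and X. Yin, "Distributed fault diagnosis in discrete event systems with transmission delay impairments," arXiv:2608.06035.

[8] H. Fernau and A. Krebs, "Problems on finite automata and the exponential time hypothesis," *Algorithms*, vol. 10, no. 1, 2017.

[9] M. Wehar, *On the Complexity of Intersection Non-Emptiness Problems*, Ph.D. dissertation, University at Buffalo, 2016.

[10] D. Chistikov and N. Rino, "Intersecting dense automata," arXiv:2605.20421.

[11] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," in *Proc. SODA*, 2019; arXiv:1704.04546.

[12] F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh, "On the optimality of pseudo-polynomial algorithms for integer programming," arXiv:1607.05342.

[13] D. Knop, M. Pilipczuk, and M. Wrochna, "Tight complexity lower bounds for integer linear programming with few constraints," arXiv:1811.01296.

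[14] C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota, and A. Levin, "Tight lower bounds for block-structured integer programs," arXiv:2402.17290.

[15] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk, and J. Reuter, "On integer programs that look like paths," arXiv:2510.22430.

[16] A. W. To, "Parikh images of regular languages: Complexity and applications," arXiv:1002.1464.

[17] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Lett.*, vol. 34, no. 5, 2006.

[18] K. Jansen and L. Rohwedder, "On integer programming, discrepancy, and convolution," *Math. Oper. Res.*, vol. 48, no. 3, 2023.

[19] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

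[21] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, no. 1, 1984.

[22] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.
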